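# Robust deep learning of heavy-tailed autoregressions: the optimal rate on the whole state space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing minimax results for deep learning of nonlinear autoregressions measure the error on a compact set. With heavy-tailed errors, this leaves out the states reached after a large shock. This paper determines the optimal excess risk on the whole state space, for an unbounded $s$-smooth regression function of $p$ lags, a robust loss, and errors with tail index $r>1$. One sparse-penalized ReLU network estimator, which uses no parameter of the model, is shown to be locally minimax around every regression function, up to logarithmic factors and on average over the sample sizes. If large states contract at rate $\rho<1$ and trajectories separate at rate at most $\Lambda$, then the minimax excess risk is $n^{-\kappa}$ up to logarithmic factors, where
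$$\kappa=\min\Big\{\frac{2s}{2s+p},\ 1-\frac1r,\ \frac{r}{r+d_*}\Big\},\qquad d_*=1+(p-1)\frac{\log^+\Lambda}{\log^+\Lambda+\log(1/\rho)}.$$
The optimal exponent thus depends on how chaotic the return to equilibrium after a shock can be.

## 1 Introduction

Deep neural network (DNN) estimators attain optimal rates in nonparametric regression with independent data [14], including Huber regression with heavy-tailed errors [2]. Similar results are available for time series. Kurisu, Fukami and Koike [11] and Kengne and Wade [8] prove that sparse-penalized networks are minimax for the restriction of an autoregression function to the unit cube, with Gaussian or Laplace errors. Other dependence structures and losses are treated in [1, 6, 9], where the optimal rates again concern a compact input space.

We observe $D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ from the stationary solution of
$$Y_t=f(X_t)+\epsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-p})\in\mathbb R^p,\tag{1.1}$$
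where the $\epsilon_t$ are i.i.d. and independent of the past. For a loss $\ell$, the risk, empirical risk and excess risk of a predictor $h$ are
$$R(h)=\mathbb E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t),\qquad \mathcal E_f(h)=R(h)-R(f).$$

Our starting point is the work of Kengne and Wade [7] on unbounded data with $r>1$ moments. For Lipschitz losses and geometrically mixing data, their upper bound has exponent $\frac12\cdot\frac{s}{s+p}(1-\frac1r)$, and model (1.1) with Student errors is their main example. They give no lower bound. Their theorems also require a bounded target, whereas their stability condition and their simulated models let $f$ grow linearly.

The true dependence on $r$ cannot be read from regression theory. For i.i.d. inputs, moment conditions that preserve the classical rate are given in [10], and design-dependent rates on an interval in [3, 15]. In (1.1) the design is produced by the errors and by $f$ itself. A shock sends the process far from the data, the unknown function decides which states are visited on the way back, and every perturbation of $f$ changes the design.

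The contributions of this paper are the following.

1. We define an explicit functional $\Phi_n(f)$ of the stationary law. A single DNN estimator has expected excess risk $\mathcal O(\Phi_n(f)\log^5n)$ (Theorem 3.1).
2. Around every $f$, no procedure improves on $\Phi_n$ by more than a logarithmic factor, for the risk averaged over the sample sizes up to $n$ (Theorem 3.2). No doubling condition on the stationary law is needed.
3. We compute the minimax exponent $\kappa$ for all $p,s,r,\rho,\Lambda$, with bounds for each large $n$ (Theorem 3.3). The effects of smoothness and of the tail combine through a minimum, not a product, and a third regime is governed by the dynamics.

To our knowledge, these are the first matching upper and lower bounds on the whole state space for heavy-tailed nonparametric autoregression.

Section 2 gives the assumptions and the estimator, Section 3 the main results, Section 4 some examples, and Section 5 the proofs.

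## 2 Notations, assumptions and feedforward neural networks

### 2.1 Notations and assumptions

For $x\in\mathbb R^p$ and $a>0$, set $\|x\|=\max_i|x_i|$ and $|x|_a=\max_i a^i|x_i|$. For $s>0$ and $k=\lceil s\rceil-1$, set
$$\|f\|_s=|f(0)|+\sum_{1\le|\beta|\le k}\|\partial^\beta f\|_\infty+\sum_{|\beta|=k}\ \sup_{0<\|x-y\|\le1}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{\|x-y\|^{s-k}}.$$
This Hölder norm allows linear growth, and
$$|f(x)-f(y)|\le\|f\|_s(1+\|x-y\|).\tag{2.1}$$
For $K,\Lambda>0$ and $0<\rho<1$, define
$$\begin{aligned}\mathcal F(s,K,\rho)&=\{f:\ \|f\|_s\le K,\ \ |f(x)|\le|x|_\rho+K\text{ for all }x\},\\ \mathcal F(s,K,\rho,\Lambda)&=\{f\in\mathcal F(s,K,\rho):\ |f(x)-f(y)|\le|x-y|_\Lambda+K\text{ for all }x,y\}.\end{aligned}$$
The parameters $\rho$ and $\Lambda$ are rates per time step. Indeed, if $(X'_t)$ follows (1.1) with errors $(\epsilon'_t)$, the two conditions give
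$$|X_{t+1}|_\rho\le\rho\,(|X_t|_\rho+K+|\epsilon_t|),\tag{2.2}$$
$$|X_{t+1}-X'_{t+1}|_\Lambda\le\Lambda\,(|X_t-X'_t|_\Lambda+K+|\epsilon_t-\epsilon'_t|).\tag{2.3}$$

We use four assumptions. The last two are needed only for lower bounds.

- **(A1)** $\epsilon_0$ has a bounded, continuous and positive density $q$. For some $r>1$ and $M>0$, $\mathbb P(|\epsilon_0|>u)\le Mu^{-r}$ for all $u>0$.
- **(A2)** $\ell(y,y')=\varphi(y'-y)$ with $\varphi$ a $\mathcal K_\ell$-Lipschitz function. For some $c_\ell,C_\ell>0$, the function $m(z)=\mathbb E[\varphi(\epsilon_0-z)-\varphi(\epsilon_0)]$ satisfies $c_\ell(z^2\wedge|z|)\le m(z)\le C_\ell(z^2\wedge|z|)$.
- **(A3)** $\int q(y)\log\frac{q(y)}{q(y-z)}\,dy\le C_qz^2$ for $|z|\le1$.
- **(A4)** $q(y)\ge c_q(1+|y|)^{-1-r}$ for some $c_q>0$.

Under (A1), each $f\in\mathcal F(s,K,\rho)$ defines a unique stationary law $\mu_f$ of $X_0$ (Lemma 5.1), and $\mathcal E_f(h)=\int m(h-f)\,d\mu_f$.

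The constants $c,C,n_0$ may change from line to line. They depend only on $p,s,K,\rho,\Lambda$, on $q$ and $\ell$, and on the constants in the assumptions. We write $a_n\preceq b_n$ if $a_n\le C(\log n)^Cb_n$ for $n\ge n_0$.

### 2.2 Feedforward neural networks

Let $\sigma(y)=\max(y,0)$. A network of depth $L$ is a map $h=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\mathbb R^p\to\mathbb R$ with affine $A_j$. Its width is the size of its largest hidden layer.

Let $\mathbb G_n$ be the set of multiples of $4^{-\lceil\log_2n\rceil}$ in $[-n^2,n^2]$. Let $\mathcal H_n$ be the set of networks of depth at most $\log^2n$ and width at most $n^2$, with parameters in $\mathbb G_n$, such that
$$|h(0)|\le\log n,\qquad |h(x)-h(y)|\le(\log n)(1+\|x-y\|)\quad\text{for all }x,y.\tag{2.4}$$
Let $S(h)$ be the least number of nonzero parameters in such a representation of $h$. The estimator is
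$$\widehat h_n\in\operatorname*{argmin}_{h\in\mathcal H_n}\big\{\widehat R_n(h)+\lambda_nS(h)\big\},\qquad\lambda_n=\frac{\log^4n}{n}.\tag{2.5}$$
Ties are broken in a fixed order, and $\widehat h_1=\widehat h_2=0$. Sparse penalization of networks comes from [13]; see also [8, 11]. Here the usual bound on $\|h\|_\infty$ is replaced by the slope condition (2.4).

## 3 Excess risk bounds for the DNN estimator

For $\delta\in2^{\mathbb Z}$, a dyadic cube of side $\delta$ is a set $\delta(k+[0,1)^p)$ with $k\in\mathbb Z^p$. For $\delta\le1$, let $\mathcal Q_\delta$ be the family of all these cubes. For $\delta>1$, let $\mathcal Q_\delta$ consist of those whose closure does not contain the origin. Set
$$\Phi_{n,\delta}(f)=(1\vee\delta)\sum_{Q\in\mathcal Q_\delta}\min\Big\{(1\wedge\delta)^{2s}\mu_f(Q),\frac1n\Big\},\qquad\Phi_n(f)=\sum_{\delta\in2^{\mathbb Z}}\Phi_{n,\delta}(f).$$

**Theorem 3.1.** *Assume (A1) and (A2). For all $f\in\mathcal F(s,K,\rho)$ and $n\ge3$,*
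$$\mathbb E_f\,\mathcal E_f(\widehat h_n)\le C(\log n)^5\,\Phi_n(f).$$

For a sequence of estimators $\widetilde h=(\widetilde h_k)$, with $\widetilde h_k$ computed from $D_k$, define the averaged excess risk
$$\overline{\mathcal E}_n(\widetilde h,f)=\frac1n\sum_{k=1}^n\mathbb E_f\,\mathcal E_f(\widetilde h_k).$$
Since $\Phi_k\le(n/k)\Phi_n$ for $k\le n$, Theorem 3.1 gives $\overline{\mathcal E}_n(\widehat h,f)\le C(\log n)^6\Phi_n(f)$. The next theorem shows that this is sharp around every function.

**Theorem 3.2.** *Assume (A1)–(A3). For all $f_0\in\mathcal F(s,K,\rho)$ and $n\ge n_0$,*
$$\inf_{\widetilde h}\ \sup_{\|f-f_0\|_s\le1/\log n}\ \frac{\overline{\mathcal E}_n(\widetilde h,f)}{\Phi_n(f)\vee\Phi_n(f_0)}\ \ge\ (\log n)^{-C}.$$

With $\log^+=\max(\log,0)$, set
$$\chi=\frac{\log^+\Lambda}{\log^+\Lambda+\log(1/\rho)},\qquad d_*=1+(p-1)\chi,\qquad\kappa=\min\Big\{\frac{2s}{2s+p},\ 1-\frac1r,\ \frac r{r+d_*}\Big\}.$$

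**Theorem 3.3.** *Let $\mathcal F=\mathcal F(s,K,\rho,\Lambda)$. Under (A1) and (A2),*
$$\sup_{f\in\mathcal F}\mathbb E_f\,\mathcal E_f(\widehat h_n)\preceq n^{-\kappa}.$$
*There is $K_0=K_0(p,s,\Lambda)$ such that, under (A1)–(A4) and for $K\ge K_0$,*
$$\inf_{\widetilde h_n}\sup_{f\in\mathcal F}\mathbb E_f\,\mathcal E_f(\widetilde h_n)\succeq n^{-\kappa}.$$
*The infimum is over all estimators, including those that know $q$ and the parameters of $\mathcal F$.*

**Remark 3.4.** The three exponents have different origins.

1. The first is the classical exponent on a compact set.
2. The second is the cost of extrapolation. States of size $n^{1/r}$ have probability about $1/n$, and the prediction error there is of order $n^{1/r}$.
3. The third is the cost of relaxation. A shock of size $w$ has probability about $w^{-r}$. After $t$ steps, the state lies in a cube of side about $w\rho^t$, and also within distance about $\Lambda^t$ of one of $w$ points. It can therefore spread over $\max_t\min\{(w\rho^t)^p,w\Lambda^{pt}\}\approx w^{d_*}$ unit cubes. The sample visits most of them only if $nw^{-r}\ge w^{d_*}$. The formula for $d_*$ resembles the Lyapunov dimension of Kaplan and Yorke [5].

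**Remark 3.5.** The estimator (2.5) does not depend on $s,K,r,\rho,\Lambda$. We have not optimized the logarithmic factors, and we do not study the computation of (2.5).

## 4 Robust nonparametric autoregression

**Errors and losses.** The Student distribution $t(r)$ satisfies (A1), (A3) and (A4). The tail bound in (A1) holds whenever $\mathbb E|\epsilon_0|^r<\infty$.

Under (A1), let $\varphi$ be convex, Lipschitz and not affine, with $\mathbb E\varphi'(\epsilon_0)=0$. Then $m''(z)=\int q(y+z)\,\varphi''(dy)$ is continuous and positive, and (A2) follows. This covers the $L_1$ and Huber losses with symmetric errors, and the quantile loss when the corresponding quantile of $\epsilon_0$ is zero.

**Regression functions.** The stability condition in [7] is $|f(x)|\le\sum_i\alpha_i|x_i|+K$ with $\sum_i\alpha_i<1$. It implies our growth condition for any $\rho<1$ with $\sum_i\alpha_i\rho^{-i}\le1$. Likewise, if $|f(x)-f(y)|\le\sum_ia_i|x_i-y_i|+K$, one can take any $\Lambda$ with $\sum_ia_i\Lambda^{-i}\le1$.

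- **Non-expanding models.** If $\Lambda\le1$ or $p=1$, then $d_*=1$ and $\kappa=\min\{2s/(2s+p),1-1/r\}$. The classical exponent is attained exactly when $r\ge1+2s/p$. Under (A4), (5.1), (5.2) and (5.7) show that $\Phi_n(f)$ has this exponent for *every* $f$ in the class.
- **A threshold model.** The first model simulated in [7] has $f(x)=0.5-0.5\max(x_1,0)+0.2\min(x_1,0)+0.15x_3$. With $t(2)$ errors and $s=1$, the local minimax exponent is $2/5$; the formula of [7] would give $1/16$. The second model simulated there has an unbounded gradient and is outside our classes.
- **Expanding models.** Take $p=s=3$, $\rho=1/2$ and $t(2)$ errors. Then $\kappa=1/2$ for $\Lambda\le2$, $\kappa=4/9$ for $\Lambda=8$, and $\kappa\to2/5$ as $\Lambda\to\infty$. All these models mix geometrically and have the same smoothness and tail index. These three characteristics therefore do not determine the rate.

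## 5 Proofs of the main results

We write $\mu=\mu_f$ when no confusion is possible. The transition kernel of $(X_t)$ is $\mathsf P_f$, the side of a cube $Q$ is $\delta_Q$, and $\mathcal Q=\bigcup_\delta\mathcal Q_\delta$. Set $H(\delta)=\delta^s$ for $\delta\le1$ and $H(\delta)=\delta$ for $\delta\ge1$, and
$$\Gamma(\delta)=H(\delta)^2\wedge H(\delta)=(1\vee\delta)(1\wedge\delta)^{2s}.$$

### 5.1 Two preliminary lemmas

**Lemma 5.1.** *Assume (A1) and let $f\in\mathcal F(s,K,\rho)$. The chain $(X_t)$ has a unique stationary law $\mu$. Its density is at most $\|q\|_\infty^p$, and*
$$\mu(\|x\|\ge u)\le Cu^{-r},\qquad d_{TV}(\mathsf P_f^t(x,\cdot),\mu)\le C(1+\|x\|)e^{-ct}.$$
*Moreover,*
$$\Phi_{n,\delta}(f)\le\delta^{2s}\ \ (\delta\le1),\qquad\Phi_{n,\delta}(f)\le C\delta^{1-r}\ \ (\delta>1),\qquad cn^{-\frac{2s}{2s+p}}\le\Phi_n(f)\le C.\tag{5.1}$$
*If (A4) holds too, then for $n\ge n_0$,*
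$$\Phi_n(f)\ge cn^{-(1-1/r)}.\tag{5.2}$$

*Proof.* As in [11], we use Harris' theorem in the form given in [4]. Suppose that a kernel $\mathsf P$ satisfies $\mathsf PV\le\gamma V+b$ with $V\ge0$ and $\gamma<1$. Suppose also that $\mathsf P(x,\cdot)\ge a\nu$ on $\{V\le R\}$, for a probability $\nu$, some $a>0$ and some $R>2b/(1-\gamma)$. Then $\mathsf P$ has a unique invariant law, at distance at most $C(1+V(x))e^{-ct}$ from $\mathsf P^t(x,\cdot)$. The constants depend only on $\gamma,b,a,R$.

Apply this to $\mathsf P_f^p$ with $V=|\cdot|_\rho$. The drift condition follows from (2.2). The density of $\mathsf P_f^p(x,\cdot)$ is a product of $p$ values of $q$. It is at most $\|q\|_\infty^p$, and by (2.1) it is bounded below on compact sets, uniformly in $f$.

Iterating (2.2) gives $|X_0|_\rho\le\sum_{t\ge1}\rho^t(K+|\epsilon_{-t}|)$ almost surely. The tail bound follows from $\sum_t\mathbb P(|\epsilon_{-t}|>u\rho^{-t/2})\le Cu^{-r}$.

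For $\delta>1$, the cubes of $\mathcal Q_\delta$ lie in $\{\|x\|\ge\delta\}$. This gives the upper bounds in (5.1). For the lower bound, take $\delta\le 1$ of order $n^{-1/(2s+p)}$ with $\|q\|_\infty^p\delta^{2s+p}\le1/n$; then $\Phi_{n,\delta}=\delta^{2s}$.

Under (A4) and for large $\delta$, $\mathbb P(|Y_0|>\delta)\ge\mathbb P(|f(X_0)|\le\delta)\,\mathbb P(|\epsilon_0|>2\delta)\ge c\delta^{-r}$. Since $\Phi_{n,\delta}\ge\delta\min\{\mu(\|x\|>\delta),1/n\}$, taking $\delta$ of order $n^{1/r}$ proves (5.2). ∎

For a function $u$ of $Z_t=(X_t,\epsilon_t)$, write $Pu=\mathbb Eu(Z_0)$ and $P_nu=n^{-1}\sum_{t=1}^nu(Z_t)$. The next lemma is a standard blocking argument; compare [17].

**Lemma 5.2.** *In the setting of Lemma 5.1, let $T=\lceil C\log n\rceil$ with $C$ large. Let $(u_i)$ be a finite family with $|u_i|\le b$ and $Pu_i^2\le bPu_i$, and let $\sum_ie^{-w_i}\le1$. Then*
$$\mathbb E\max_i\Big(\tfrac12Pu_i-P_nu_i-\frac{2bTw_i}n\Big)_+\le\frac{4bT}n.$$

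*Proof.* Split $\{1,\dots,n\}$ into residue classes $I$ modulo $T$. It suffices to show that $\mathbb E\Xi_I\le4b$, where
$$\Xi_I=\max_i\Big(\sum_{t\in I}\big(\tfrac12Pu_i-u_i(Z_t)\big)-2bw_i\Big)_+\le2bn.$$
The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $\mathbb E\exp\{(\frac12Pu_i-u_i(Z_0))/(2b)\}\le1$. As $y_+\le e^y$, we would have $\mathbb E\Xi_I\le2b$ for independent $Z_t$. By Lemma 5.1, replacing the variables one at a time, $(Z_t)_{t\in I}$ is within $Cne^{-cT}\le1/n$ of an i.i.d. sample in total variation. This adds at most $2b$. ∎

### 5.2 Proof of Theorem 3.1

For bounded $n$, the claim follows from (2.4) and Lemma 5.1. Let $n$ be large and set $A=\log n\ge K$.

**Step 1: Estimation error.** Fix $h\in\mathcal H_n$. Set $\Delta=h-f$ and $g_h(x,\xi)=\varphi(\xi-\Delta(x))-\varphi(\xi)$, so that $Pg_h=\mathcal E_f(h)$ and $P_ng_h=\widehat R_n(h)-\widehat R_n(f)$. The function $\Delta$ is continuous, with $|\Delta(0)|\le2A$ and $|\Delta(x)-\Delta(y)|\le2A(1+\|x-y\|)$.

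We use a Whitney-type decomposition of the region where $\Delta$ is large. Consider the dyadic cubes with $\delta_Q\ge1$ and $\inf_Q|\Delta|\ge3A\delta_Q$. None has the origin in its closure, so each is contained in a maximal one. Let $\mathcal W_h\subset\mathcal Q$ be the family of maximal cubes, and let $W_h$ be their disjoint union.

The parent of $Q\in\mathcal W_h$ contains a point where $|\Delta|<6A\delta_Q$. A unit cube outside $W_h$ contains a point where $|\Delta|<3A$. Hence
$$3A\delta_Q\le|\Delta|\le12A\delta_Q\ \text{ on }Q\in\mathcal W_h,\qquad|\Delta|\le7A\ \text{ outside }W_h.$$

The function $u_h=g_h\mathbf 1_{W_h^c}$ satisfies $|u_h|\le CA$ and $Pu_h^2\le CA\,Pu_h$, by (A2). Each nonzero parameter has at most $n^5$ positions and $n^5$ values, so at most $n^{10S+1}$ functions have $S(h)=S$. Apply Lemma 5.2 with $w_h=12(S(h)+1)\log n$. We obtain $\Xi\ge0$ with $\mathbb E\Xi\le C\log^3n/n$ and
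$$\tfrac12Pu_h\le P_nu_h+\lambda_nS(h)+\Xi\qquad\text{for all }h\in\mathcal H_n.\tag{5.3}$$

On $W_h$ we bound $g_h$ from below by functions that do not depend on $h$. Since $\varphi$ is Lipschitz,
$$|\varphi(\xi-z)-\varphi(\xi)-m(z)|\le2\mathcal K_\ell\min\{|z|,\ |\xi|+\mathbb E|\epsilon_0|\}.$$
Thus $g_h(x,\xi)\ge A\delta_Q\zeta(\xi)$ for $x\in Q\in\mathcal W_h$, where
$$\zeta(\xi)=3c_\ell-2\mathcal K_\ell\min\{12,\ (|\xi|+\mathbb E|\epsilon_0|)/A\}.$$
We have $|\zeta|\le C$, and $\mathbb E\zeta(\epsilon_0)\ge2c_\ell$ for large $n$.

Set $u_Q(x,\xi)=\mathbf 1_Q(x)\zeta(\xi)$ and $V_Q=(\frac12Pu_Q-P_nu_Q)_+$. Clearly $\mathbb EV_Q\le C\mu(Q)$. Lemma 5.2, applied to the single function $u_Q$, also gives $\mathbb EV_Q\le C\log n/n$.

Let $c_1=c_\ell/(12C_\ell)\le1/2$. For $Q\in\mathcal W_h$,
$$c_1P(g_h\mathbf 1_Q)\le c_\ell A\delta_Q\mu(Q)\le\tfrac12A\delta_QPu_Q\le P_n(g_h\mathbf 1_Q)+A\delta_QV_Q.$$
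Adding these inequalities to (5.3) gives, simultaneously for all $h\in\mathcal H_n$,
$$c_1\mathcal E_f(h)\le P_ng_h+\lambda_nS(h)+\Xi+A\sum_{Q\in\mathcal Q,\ \delta_Q\ge1}\delta_QV_Q.$$
By the definition of $\widehat h_n$, it follows that
$$c_1\mathbb E\,\mathcal E_f(\widehat h_n)\le\min_{h\in\mathcal H_n}\{\mathcal E_f(h)+\lambda_nS(h)\}+\frac{C\log^3n}n+C\Phi_n(f)\log^2n.\tag{5.4}$$

**Step 2: Approximation error.** Call $Q\in\mathcal Q$ *heavy* if $(1\wedge\delta_Q)^{2s}\mu(Q)\ge1/n$, and *light* otherwise. There are at most $n\Phi_n(f)$ heavy cubes. Each has $H(\delta_Q)\ge n^{-1/2}$. By Lemma 5.1, each has $\delta_Q\ge c/n$ and lies in $\{\|x\|\le Cn\}$.

For a heavy cube $Q$, we first build a network $a_Q$ such that
$$KH(\delta_Q)\le a_Q-f\le CH(\delta_Q)\quad\text{on }\overline Q.$$
If $\delta_Q>1$, a constant works, by (2.1). If $\delta_Q\le1$, take the Taylor polynomial of degree $\lceil s\rceil-1$ at the lowest vertex of $Q$, and add a large multiple of $H(\delta_Q)$.

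To implement this polynomial, let $\mathsf t(y)=2\sigma(y)-4\sigma(y-\frac12)$. Yarotsky [16, Proposition 2] shows that $y-\sum_{i=1}^j4^{-i}\mathsf t^{\circ i}(y)$ approximates $y^2$ on $[0,1]$ within $4^{-j-1}$. Take $j=\lceil\log_2n\rceil$. Obtain products from $yy'=2(\frac{y+y'}2)^2-\frac12y^2-\frac12y'^2$, clipping them to $[0,1]$, and round the coefficients to $\mathbb G_n$. Identity layers $y=\sigma(y)-\sigma(-y)$ separate consecutive affine maps and carry values forward. The resulting network has depth and sparsity $\mathcal O(\log n)$, bounded width, and parameters in $\mathbb G_n$. Its additional error is $\mathcal O(n^{-2})$, which is negligible compared with $H(\delta_Q)$.

We glue these networks by a minimum, as in McShane's extension [12]. Let $\pi_Q$ be the coordinatewise projection onto $\overline Q$, and let $d_Q(x)=\|x-\pi_Qx\|$. Both are networks of bounded size. Set
$$h_Q=a_Q\circ\pi_Q+\lceil K\rceil\big(d_Q+\min\{1,d_Q/\delta_Q\}\big),\qquad h_0(x)=\lceil K\rceil(2+\|x\|),$$
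and let $h$ be the minimum of $h_0$ and of all the $h_Q$ with $Q$ heavy. We have
$$|f(x)-f(\pi_Qx)|\le K\big(H(\delta_Q)+d_Q(x)+\min\{1,d_Q(x)/\delta_Q\}\big).$$
This follows from (2.1) if $\delta_Q\ge1$ or $d_Q(x)\ge\delta_Q$, and from Hölder continuity of order $s\wedge1$ otherwise. Hence $h\ge f$ everywhere.

Each $a_Q\circ\pi_Q$ has oscillation at most $C$. So $h_0$, each $h_Q$, and therefore $h$ have increments at most $C(1+\|x-y\|)$. Also $|h(0)|\le C$, so (2.4) holds. Computing the minimum along a binary tree, we get $h\in\mathcal H_n$ with
$$S(h)\le C(1+n\Phi_n(f))\log n.$$

The maximal light cubes of $\mathcal Q$ partition $\mathbb R^p$. Let $Q$ be one of them. If its parent is heavy, then $h-f\le CH(\delta_Q)$ on $Q$. Otherwise its parent is not in $\mathcal Q$. In that case $\delta_Q\ge1$ and $\|x\|\le2\delta_Q$ on $Q$, and $h\le h_0$ gives the same bound. Consequently,
$$\mathcal E_f(h)\le C\sum_{Q\text{ light}}\Gamma(\delta_Q)\mu(Q)\le C\Phi_n(f).$$

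**Step 3: Expected excess risk bound.** Insert this network in (5.4) and use $n\Phi_n(f)\ge c$. ∎

### 5.3 Proof of Theorem 3.2

Set $\bar\rho=(1+\rho)/2$. By (2.1), for large $n$,
$$f_0\in\mathcal F(s,K,\rho),\quad\|f-f_0\|_s\le1/\log n\quad\Longrightarrow\quad f\in\mathcal F(s,K+2,\bar\rho).\tag{5.5}$$
Lemma 5.1 therefore holds uniformly for all the perturbations below. We first treat a single scale.

**Proposition 5.3.** *Assume (A1)–(A3) and fix $\alpha>0$, on which the constants may depend. Let $f_0\in\mathcal F(s,K,\rho)$ and $n\ge n_0$. Suppose that $\Phi_{n,\delta}(f_0)\ge n^{\alpha-1}$, where either $\delta\le1$ (small scale) or $\delta\ge\log^4n$ (large scale). Then there is a finite set $\mathcal G$ of functions with $\|f-f_0\|_s\le\log^{-3}n$ and $\|f-f_0\|_\infty\le H(\delta)$, such that*
$$\inf_{\widetilde h}\max_{f\in\mathcal G}\overline{\mathcal E}_n(\widetilde h,f)\succeq\Phi_{n,\delta}(f_0).$$

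*Proof.* We use Assouad's hypercube method, taking into account that the design changes from one vertex to another. Let $\mu=\mu_{f_0}$ and
$$\tau=\frac1{n(1\wedge\delta)^{2s}},\qquad\Sigma=\sum_{Q\in\mathcal Q_\delta}\min\{\mu(Q),\tau\},$$
so that $\Phi_{n,\delta}(f_0)=\Gamma(\delta)\Sigma$. By (5.1), $n^{-C}\le\delta\le n^C$ and $\Sigma\ge n^{-C}$.

**Step 1: Choice of the cubes.** At a small scale, set $\delta'=\delta$. At a large scale, let $\delta'$ be the largest power of two not exceeding $\delta/\log^2n$. Subdivide the cubes of $\mathcal Q_\delta$ into cubes of side $\delta'$. This does not decrease the sum of the $\min\{\mu(Q),\tau\}$. By the tail bound, we can discard the cubes outside a ball of polynomial radius, and then those of mass less than $n^{-C}$, while keeping a sum of at least $\Sigma/2$.

From each remaining cube, move to a touching cube of side $\delta'$ with more than twice its mass, and repeat as long as possible. The walk stops within $C\log n$ steps at a cube $Q$ with $\mu(3Q)\le2\cdot3^p\mu(Q)$. Here $3Q$ is the union of $Q$ and the cubes touching it. Each terminal cube is reached from at most $(C\log n)^p$ cubes. So the sum of $\min\{\mu(Q),\tau\}$ over the terminal cubes is $\succeq\Sigma$.

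At a large scale, the terminal sets $3Q$ lie in $\{\delta/2\le\|x\|\le n^C\}$, and $|x|_{\bar\rho}$ varies by a factor $1+o(1)$ on each of them. Each is thus contained in one of $\mathcal O(\log n)$ shells $\{R\le|x|_{\bar\rho}\le R\bar\rho^{-1/2}\}$ with $R\ge c\delta$.

Sort the terminal cubes by the dyadic range of their mass, by their position modulo $3$, and, at a large scale, by their shell. One class $Q_1,\dots,Q_N$ has disjoint sets $3Q_i$ and satisfies, for some $a\ge n^{-C}$,
$$a\le\mu(Q_i)\le\mu(3Q_i)\le Ca,\qquad N\min\{a,\tau\}\succeq\Sigma.\tag{5.6}$$
At a large scale, $U=\bigcup_i3Q_i$ lies in a single shell.

**Step 2: The hypercube.** Let $\psi$ be smooth with compact support in $(-1,2)^p$, with $0\le\psi\le1$ and $\psi=1$ on $[0,1]^p$. Let $x^{(i)}$ be the lowest vertex of $Q_i$, and let $\eta=\log^{-4}n$. The set $\mathcal G$ consists of the functions
$$f_v(x)=f_0(x)+\eta H(\delta')\sum_{i=1}^Nv_i\,\psi\Big(\frac{x-x^{(i)}}{\delta'}\Big),\qquad v\in\{0,1\}^N.$$
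The supports are disjoint, and they avoid the origin at a large scale. Hence $\|f_v-f_0\|_s\le C\eta\le\log^{-3}n$, and clearly $\|f_v-f_0\|_\infty\le H(\delta)$.

Write $\mu_v$ and $\mathsf P_v$ for the stationary law and the kernel of $f_v$. Choose $T=\lceil C\log n\rceil$ such that $d_{TV}(\mu_v\mathsf P_{v'}^T,\mu_{v'})\le a/n$ for all $v,v'$.

**Step 3: Stability of the design.** We claim that the variation measure satisfies $|\mu_v-\mu|(U)=o(Na)$, uniformly in $v$.

Run the chains of $f_0$ and $f_v$ from the same point, drawn from $\mu$, with the same errors. They agree up to and including their first visit to $U$. This visit occurs at any given time with probability at most $\mu(U)\le CNa$. By the Markov property, for every Borel set $B\subset U$,
$$|\mu_v(B)-\mu(B)|\le\frac an+CTNa\sup_{x\in U,\ 1\le t\le T}|\mathsf P_v^t(x,B)-\mathsf P_0^t(x,B)|.$$

At a small scale, (A3) and Pinsker's inequality bound the supremum by $C\eta\sqrt T$.

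At a large scale, (2.2) shows that either chain, started in $U$, satisfies
$$|X_t|_{\bar\rho}\le\bar\rho^{1/2}R+C\big(1+\max_{0\le j<T}|\epsilon_j|\big),\qquad1\le t\le T.$$
It can return to $U$ only if one of these errors exceeds $cR$ in absolute value. The supremum is then at most $CT\delta^{-r}$.

Both bounds are $o(1/T)$, which proves the claim.

**Step 4: Testing.** Consider an edge $\{v,v'\}$ of the hypercube in direction $i$. Call it *good* if $|\mu_v-\mu|(3Q_i)$ and $|\mu_{v'}-\mu|(3Q_i)$ are both at most $a/4$. By Step 3, at least half of the $N2^{N-1}$ edges are good.

For a good edge, $(\mu_v\wedge\mu_{v'})(Q_i)\ge a/2$. Since $|f_v-f_{v'}|=\eta H(\delta')$ on $Q_i$, every function $h$ satisfies
$$\int_{Q_i}m(h-f_v)\,d\mu_v+\int_{Q_i}m(h-f_{v'})\,d\mu_{v'}\ge c\eta^2\Gamma(\delta')a.$$

To compare the two laws of $D_k$, start both chains from $\mu_v$ at time $1-T$. The first is stationary, and the second is within $a/n$ of stationarity from time $1$ onwards. Their kernels differ only on $3Q_i$, and $\mu_v(3Q_i)\le Ca$. The total variation distance between the laws of $D_k$ is therefore at most
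$$\frac an+C\sqrt{(k+T)\delta^{2s}a}\quad\text{(small scale)},\qquad\frac an+C(k+T)a\quad\text{(large scale)}.$$
The first bound uses (A3) and Pinsker's inequality, and the second uses common errors. In both cases, the distance is at most $1/2$ if $k+T\le cn\tau/a$.

We check that $T=o(n\tau/a)$. At a small scale, $Na\le1$ and (5.6) give $n\tau/a\ge nN\tau\succeq n\Sigma\ge n^\alpha$. At a large scale, $n\tau/a=1/a\ge c\delta^r\ge c\log^4n$. So the distance is at most $1/2$ for at least $cn\min\{1,\tau/a\}$ values of $k\le n$.

Now bound $\mathcal E_{f_v}$ from below by the sum of the integrals over the $Q_i$, and group the terms by edges. We obtain
$$2^{-N}\sum_v\overline{\mathcal E}_n(\widetilde h,f_v)\ge c\eta^2\Gamma(\delta')\,Na\min\{1,\tau/a\}\succeq\Gamma(\delta)\Sigma.\qquad∎$$

**End of the proof of Theorem 3.2.** For $0\le j\le\lfloor\log^2n\rfloor$, let $\phi_j$ be the supremum of $\Phi_n$ over the ball $\|f-f_0\|_s\le j\log^{-3}n$. By (5.1) and (5.5), this nondecreasing sequence lies in $[c/n,C]$. Hence $\phi_{j+1}\le2\phi_j$ for some $j$. Choose $f_1$ in the $j$-th ball with $\Phi_n(f_1)\ge\phi_j/2$.

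By (5.1), $\mathcal O(\log n)$ scales carry at least half of $\Phi_n(f_1)$. For $1<\delta<\log^4n$, subdivision gives $\Phi_{n,\delta}\le\delta\,\Phi_{n,1}$. So some small or large scale satisfies $\Phi_{n,\delta}(f_1)\succeq\Phi_n(f_1)\ge cn^{-2s/(2s+p)}$.

Apply Proposition 5.3 to $f_1\in\mathcal F(s,K+2,\bar\rho)$. For every $\widetilde h$, it gives a function $f$ in the $(j+1)$-th ball with
$$\overline{\mathcal E}_n(\widetilde h,f)\succeq\Phi_n(f_1)\ge\tfrac14\phi_{j+1}\ge\tfrac14\big(\Phi_n(f)\vee\Phi_n(f_0)\big).\qquad∎$$

### 5.4 Proof of Theorem 3.3

The first lemma bounds the spread of the stationary law, allowing for any number of shocks during an excursion. The second shows that the dimension $d_*$ is attained.

**Lemma 5.4.** *Assume (A1). Let $f\in\mathcal F(s,K,\rho,\Lambda)$, $w\ge2$, and let $\delta\ge1$ be a power of two. There is a union of at most $C(\log w)^Cw^{d_*}$ dyadic cubes of side $\delta$ whose complement has $\mu_f$-measure at most $C(\log w)^C(\delta w)^{-r}$.*

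*Proof.* We may assume $\Lambda\ge1$. Choose $T=\lceil C\log w\rceil$ such that $T\ge\max\{K,3,1+\log w\}$ and $e^2\rho^Tw^2\le1$. We may also assume $\delta\ge T^4$; otherwise, use a side between $T^4$ and $2T^4$ and subdivide.

For $1\le t\le T$, let $k_t$ be $\epsilon_{-t}/\delta$ rounded towards zero. Set $\gamma_t=\max\{1,T^2|k_t|\}$ and $\Pi=\prod_{t=1}^T\gamma_t$. By (A1), $\mathbb E(\gamma_t\wedge w)^r\le1+CT^{2r+1}\delta^{-r}$. Since $T^{2r+2}\delta^{-r}\le1$, independence gives
$$(w^r-1)\,\mathbb P(\Pi>w)\le\mathbb E(\Pi\wedge w)^r-1\le CT^{2r+2}\delta^{-r}.$$
Let $V_t=|X_{-t}|_\rho$. By this bound and Lemma 5.1, the event $\Omega=\{\Pi\le w,\ V_T\le\delta w\}$ fails with probability at most $CT^{2r+2}(\delta w)^{-r}$. It remains to cover the possible values of $X_0$ on $\Omega$.

The number of vectors $k\in\mathbb Z^T$ with $\Pi(k)\le w$ is at most
$$w\sum_{\|k\|\le w}\Pi(k)^{-1}\le w\big(1+2T^{-2}(1+\log w)\big)^T\le e^2w.$$
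By (2.2), $V_{t-1}\le\rho(1+2/T)\gamma_t(V_t\vee T\delta)$. On $\Omega$, there is therefore a smallest $t\in\{0,\dots,T\}$ with $V_t\le T\delta$. Indeed, otherwise $T\delta<V_0\le e^2\rho^Tw^2\delta\le\delta$. For a given value of this $t$, there are two coverings.

- The same recursion gives $V_0\le e^2\rho^twT\delta$. So $CT^p(1+(\rho^tw)^p)$ cubes suffice.
- Start a second trajectory from $0$ at time $-t$, with errors $\epsilon'_{-j}=\delta k_j$. Its endpoint $X'_0$ takes at most $e^2w$ values, and (2.3) gives $\|X_0-X'_0\|\le CT\Lambda^t\delta$. So $CT^pw\Lambda^{pt}$ cubes suffice.

Since $\rho^\chi\Lambda^{1-\chi}=1$,
$$\min\{(\rho^tw)^p,\ w\Lambda^{pt}\}\le(\rho^tw)^{p\chi}(w\Lambda^{pt})^{1-\chi}=w^{d_*}.$$
Use the smaller covering for each $t$, and take the union over $t$. ∎

**Lemma 5.5.** *Assume (A1) and (A4), with $p\ge2$ and $\Lambda>1$. For $n\ge n_0$, there is a function $f_0$ with*
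$$\|f_0\|_s\le C(p,s,\Lambda),\qquad|f_0(x)|\le\rho|x_1|+1,\qquad|f_0(x)-f_0(y)|\le|x-y|_\Lambda,$$
*such that $\Phi_{n,1}(f_0)\succeq n^{-r/(r+d_*)}$.*

*Proof.* We construct a smoothed threshold model. It first distributes the digits of one shock among the $p$ lags. It then stretches and folds each lag while the level of the process decays.

**Step 1: Scales.** Set $\eta=1/\log n$ and $u_t=n^{1/(r+d_*)}(\rho(1-\eta))^t$. Let $b_j$ be the largest power of two not exceeding $\eta u_{pj+p}\Lambda^{-pj}$. This sequence is nonincreasing, tends to zero, and has bounded ratios $b_j/b_{j+1}$.

Let $J$ be the first index with $(2b_J)^p\le b_0$, and set $b=b_J$. Then $1\le J\le C\log n$, so $(1-\eta)^{pJ}\ge c$. Writing $\asymp$ for equality up to constants, we have
$$b^p\asymp b_0\asymp\eta u_0,\qquad b\asymp b_0(\rho/\Lambda)^{pJ}.$$
Since $\Lambda=(\Lambda/\rho)^\chi$, it follows that $(b\Lambda^{pJ})^p\asymp b_0^{d_*}$. Note also that $b\to\infty$.

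**Step 2: The function.** For $0\le t<p(J+1)$, write $j=j(t)=\lfloor t/p\rfloor$ and
$$I_t=u_t+[0,\Lambda^{pj}b_j]\subset[u_t,(1+\eta)u_t].$$
For $1\le t<p(J+1)$, define $F$ on the slab $\{x:x_1\in I_{t-1}\}$ by
$$F(x)=\begin{cases}u_t+(x_1-u_{t-1})/(2b),&t<p,\\ u_t+\Lambda^{pj}\operatorname{dist}\big(\Lambda^{-p(j-1)}(x_p-u_{t-p}),\,2b_j\mathbb Z\big),&t\ge p.\end{cases}$$
On this slab, $F$ takes values in $I_t$, satisfies $0\le F(x)\le\rho x_1$, and is $1$-Lipschitz for $|\cdot|_\Lambda$.

Let $x,x'$ lie in slabs $t<t'$, and set $G=u_{t-1}-u_{t'-1}\ge(1-\rho)u_{t-1}$. As soon as $2\eta\le(1-\rho)^2$,
$$|F(x)-F(x')|\le\rho G+\eta u_{t-1}\le G-\eta u_{t-1}\le|x_1-x'_1|.$$
So the slabs are disjoint, and $F$ is $1$-Lipschitz for $|\cdot|_\Lambda$ on their union. With $y$ ranging over this union,
$$\overline F(x)=\min\Big\{\rho|x_1|,\ \inf_y\big(F(y)+|x-y|_\Lambda\big)\Big\}$$
is a nonnegative extension of $F$ with the same Lipschitz constant.

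Let $f_0$ be the convolution of $\overline F$ with a fixed smooth even density supported in $[-1,1]^p$. It satisfies the three stated bounds. Moreover, $f_0(x)=F(x)$ whenever $x+[-1,1]^p$ lies in a slab and $F$ is affine on it.

**Step 3: Distributing the digits.** In the stationary model with function $f_0$, set $z_t=\Lambda^{-pj(t)}(Y_t-u_t)$. Call $z_t$ *interior* if it lies in $[0,b_{j(t)}]$ at distance at least $1$ from $b\mathbb Z$. Each $b_j$ with $j\le J$ is a multiple of $b$. Hence, if $z_0,\dots,z_{t-1}$ are interior, then $f_0(X_t)=F(X_t)$, and
$$z_t=\frac{z_{t-1}}{2b}+\epsilon_t\quad(1\le t<p),\qquad z_t=\operatorname{dist}(z_{t-p},2b_j\mathbb Z)+\Lambda^{-pj}\epsilon_t\quad(t\ge p).$$

For $\zeta=(\zeta_0,\dots,\zeta_{p-1})\in[b/4,3b/4)^p$, define a point $z(\zeta)\in\mathbb R^p$ backwards by
$$z_{p-1}=\zeta_{p-1},\qquad z_{t-1}=2b\lfloor z_t\rfloor+\zeta_{t-1}.$$
Its coordinates satisfy $z_t\equiv\zeta_t\pmod{2b}$ and $0\le z_t<(2b)^{p-t}\le b_0$, so they are interior. Also $|z_t-z_{t-1}/(2b)|\le1$. The map $\zeta\mapsto z(\zeta)$ is injective, and it is a translation on each dyadic unit cube. Its image $\mathcal S$ therefore has volume $(b/2)^p$.

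With probability at least $1/2$, $|f_0(X_0)|\le u_0$. Conditionally on any such $X_0$, the vector $(z_0,\dots,z_{p-1})$ has density at least $cu_0^{-1-r}$ on $\mathcal S$, by (A4).

**Step 4: Stretching and folding.** Since $\Lambda>1$, there is a constant $C_1$ such that $\sum_{t\ge p}\Lambda^{-pj(t)}|\epsilon_t|\le C_1$ with probability at least $1/2$. These errors are independent of the variables in Step 3. Fix such errors and start from $z(\zeta)\in\mathcal S$.

Each fold $y\mapsto\operatorname{dist}(y,2b_j\mathbb Z)$ preserves $\operatorname{dist}(y,2b\mathbb Z)$. It also maps each interval $[kb,(k+1)b]$ isometrically onto an interval of the same form inside $[0,b_j]$. By induction, $\operatorname{dist}(z_{pj+i},2b\mathbb Z)$ stays within $C_1$ of $\zeta_i$. For large $n$, all the $z_t$ are thus interior, and no error moves a point across $b\mathbb Z$.

It follows that $\zeta\mapsto(z_{pJ},\dots,z_{pJ+p-1})$ is an isometry on each dyadic unit cube, and that it moves every point by at most $C_1$. The images of the unit cubes have bounded overlap. So this map sends Lebesgue measure to a measure with density at most $C$.

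Integrate over $X_0$ and the errors, and return to the original coordinates. The law $\mu_{f_0}$ of $X_{p(J+1)}$ dominates a measure $\nu$ with total mass $|\nu|\asymp u_0^{-1-r}b^p$ and density at most $C|\nu|(b\Lambda^{pJ})^{-p}$. Therefore,
$$\Phi_{n,1}(f_0)\ge\sum_{Q\in\mathcal Q_1}\min\Big\{\nu(Q),\frac1n\Big\}\ge c\min\Big\{|\nu|,\frac{(b\Lambda^{pJ})^p}n\Big\}\ge c\min\Big\{\eta u_0^{-r},\frac{(\eta u_0)^{d_*}}n\Big\}.$$
Both terms are $\succeq n^{-r/(r+d_*)}$. ∎

**Upper bound in Theorem 3.3.** By Theorem 3.1, it suffices to prove
$$\sup_{f\in\mathcal F}\Phi_n(f)\preceq n^{-\kappa}.\tag{5.7}$$
Let $\delta_n=n^{-1/(2s+p)}$. By (5.1), the scales $\delta<\delta_n$ contribute at most $Cn^{-2s/(2s+p)}$, and the scales $\delta>n^{1/r}$ at most $Cn^{-(1-1/r)}$.

For $\delta_n\le\delta\le1$, apply Lemma 5.4 with side $1$ and $w=2(n\delta^{2s+p})^{1/(r+d_*)}$, and subdivide. This gives
$$\Phi_{n,\delta}(f)\preceq\frac{\delta^{-p}w^{d_*}}n+\delta^{2s}w^{-r}\le C\delta^{2s}(n\delta^{2s+p})^{-r/(r+d_*)}.$$
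For $1<\delta\le n^{1/r}$, apply it with side $\delta$ and $w=2(n\delta^{-r})^{1/(r+d_*)}$. This gives
$$\Phi_{n,\delta}(f)\preceq\delta\Big(\frac{w^{d_*}}n+(\delta w)^{-r}\Big)\le C\delta^{1-r}(n\delta^{-r})^{-r/(r+d_*)}.$$
Each bound is monotone in $\delta$. At $\delta=\delta_n$, $1$ and $n^{1/r}$, they are of order $n^{-2s/(2s+p)}$, $n^{-r/(r+d_*)}$ and $n^{-(1-1/r)}$ respectively. Summing over $\mathcal O(\log n)$ scales proves (5.7).

**Lower bound in Theorem 3.3.** Let $\mathcal M_k$ be the minimax expected excess risk over $\mathcal F$ with $k$ observations. We first show that
$$\frac1n\sum_{k=1}^n\mathcal M_k\ge\inf_{\widetilde h}\sup_{f\in\mathcal F}\overline{\mathcal E}_n(\widetilde h,f)\succeq n^{-\kappa}.\tag{5.8}$$
The first inequality follows by choosing a nearly minimax estimator for each $k$.

For large $n$, the ball $\|f\|_s\le1/\log n$ is contained in $\mathcal F$. Theorem 3.2 at $f_0=0$, with (5.1) and (5.2), gives the lower bounds $n^{-2s/(2s+p)}$ and $n^{-(1-1/r)}$. If $d_*=1$, this proves (5.8), because $r/(r+1)>1-1/r$.

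If $d_*>1$, apply Proposition 5.3 with $\delta=1$ to the function of Lemma 5.5. The perturbations have $\|\cdot\|_s$ and $\|\cdot\|_\infty$ at most $1$, so $\mathcal G\subset\mathcal F$ when $K\ge K_0:=C(p,s,\Lambda)+2$. This gives the lower bound $n^{-r/(r+d_*)}$ and completes (5.8).

It remains to remove the averaging. The upper bound and $\kappa<1$ give $\sum_{k\le n}\mathcal M_k\preceq n^{1-\kappa}$. Let $N=\lceil n\log^Bn\rceil$. For a large enough constant $B$, (5.8) at sample size $N$ shows that $\sum_{k\le n}\mathcal M_k\le\frac12\sum_{k\le N}\mathcal M_k$. Since $\mathcal M_k$ is nonincreasing,
$$\mathcal M_n\ge\frac1N\sum_{n<k\le N}\mathcal M_k\ge\frac1{2N}\sum_{k\le N}\mathcal M_k\succeq n^{-\kappa}.\qquad∎$$
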